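\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Ht}{\mathcal{H}_2}
\newcommand{\Nt}{\mathcal{N}_2}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

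\title{A Short Proof of the Interpolatory $\Ht$ Optimality Conditions\\ for Infinite-Dimensional Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a transfer function in the Hardy space $\Ht$ whose values are Hilbert--Schmidt operators between separable Hilbert spaces. Tilki, Breiten and G\"u\u{g}ercin showed that an $\Ht$ optimal stable reduced model with semi-simple poles is a tangential Hermite interpolant of this function at the reflected reduced poles. We give a short proof of their theorem, for local as well as global minimizers. An optimal model is a best approximation of two functions: the given one and itself. When the two stationarity equations are subtracted, the norm of the reduced model cancels. Along one suitable line in parameter space, what remains is the sum of the squares of all interpolation errors. The proof needs no perturbation estimates, no derivatives of $\Ht$-valued maps and no inner products with double poles. We also check their Petrov--Galerkin interpolation theorem on Banach spaces directly, without projectors.
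\end{abstract}

\section{Introduction}\label{sec:intro}

A linear time-invariant (LTI) system with state space $X$, input space $U$ and output space $Y$ has the form
\begin{equation}\label{eq:full}
  \dot x(t)=\cA x(t)+\cB u(t),\qquad y(t)=\cC x(t),\qquad x(0)=0 .
\end{equation}
Throughout, $X$ is a complex Banach space and $U,Y$ are separable complex Hilbert spaces. The operator $\cA$ generates an exponentially stable $C_0$-semigroup on $X$, and $\cB\colon U\to X$ and $\cC\colon X\to Y$ are bounded. In the frequency domain, the system acts through its \emph{transfer function}
\begin{equation}\label{eq:tf}
  \cG(s)=\cC(s-\cA)^{-1}\cB .
\end{equation}

Model reduction replaces \eqref{eq:full} by a system with $r$ states,
\begin{equation}\label{eq:red}
  \cE_r\dot x_r(t)=\cA_r x_r(t)+\cB_r u(t),\qquad y_r(t)=\cC_r x_r(t),\qquad x_r(0)=0,
\end{equation}
where $\cE_r,\cA_r\in\CC^{r\times r}$, and $\cB_r\colon U\to\CC^r$ and $\cC_r\colon\CC^r\to Y$ are bounded. Its transfer function is $\cG_r(s)=\cC_r(s\cE_r-\cA_r)^{-1}\cB_r$. If $\cE_r$ is invertible and $\cE_r^{-1}\cA_r$ is diagonalizable, the poles are called semi-simple and $\cG_r$ has a \emph{pole-residue form}
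\begin{equation}\label{eq:pr}
  \cG_r(s)=\sum_{i=1}^r\frac{\langle\cdot,b_i\rangle_U}{s-\lambda_i}\,c_i,\qquad b_i\in U,\quad c_i\in Y .
\end{equation}
The model is stable if every $\lambda_i$ has negative real part. The $\Ht$ optimal model reduction problem asks for a stable model that minimizes $\|\cG-\cG_r\|_{\Ht}$.

It is classical that a minimizer must be a Hermite interpolant of $\cG$ at the points $-\overline{\lambda_i}$. For scalar functions this goes back to Walsh~\cite{Walsh}, Aigrain and Williams~\cite{AW}, and Meier and Luenberger~\cite{ML}. For finitely many inputs and outputs the interpolation is tangential, see~\cite{GAB,VGA,BKVW,ABG}. Tilki, Breiten and G\"u\u{g}ercin~\cite[Theorem~9]{TBG} extended the result to infinite dimensional $U$ and $Y$. Their theorem is the subject of this paper.

The existing proofs follow three routes. The first computes the gradient of the error with respect to the model parameters and then identifies its components with interpolation errors \cite{ML,Wilson,VGA,BG,MG}. The second shows that the error is orthogonal to the tangent space of the set of reduced models \cite{GAB,HM,MBDG,LKD}. This requires differentiating the model as an $\Ht$-valued function of its poles and evaluating inner products with the resulting double poles. The recent extension to scalar reproducing kernel Hilbert spaces in~\cite{DAKV} likewise works with derivatives of the kernel. The third route, taken in \cite[Theorem~5.1.1]{ABG} and in~\cite{TBG}, perturbs $c_i$, $b_i$ and $\lambda_i$ in turn. Each perturbation needs a suitably chosen phase and control of its norm, and the last one also needs a Taylor expansion.

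Our proof rests on the observation that $\cG_r$ solves a second, trivial approximation problem: it is the best approximation of itself. The two squared errors contain the same quadratic term, which therefore cancels when we subtract their derivatives. We are not aware of an earlier proof that uses this comparison. The other two ingredients are known. One is the reproducing property of the Cauchy kernel, whose operator form is \cite[Theorem~8]{TBG} and which we prove again below. The other is our direction of variation, which is that of steepest descent; it is suggested by the gradient formulas in~\cite{VGA} and \cite[Section~4.4]{BG}, although we do not use those formulas. The paper contains two results:
\begin{itemize}
  \item in Theorem~\ref{thm:pg}, we verify the Petrov--Galerkin interpolation theorem \cite[Theorem~2]{TBG} by the standard matrix computation, which makes the projector lemma \cite[Lemma~1]{TBG} unnecessary;
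  \item in Theorem~\ref{thm:main}, our main result, we prove the optimality conditions of \cite[Theorem~9]{TBG} for every $\cG\in\Ht(U,Y)$ and every locally optimal stable model of the form \eqref{eq:pr}. All $3r$ conditions come from a single derivative in one real variable.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation and states the Paley--Wiener theorem. Section~\ref{sec:pg} treats interpolation by projection. Section~\ref{sec:h2}, which is independent of Section~\ref{sec:pg}, proves the optimality conditions, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} shows how the Paley--Wiener theorem can be avoided if one starts, as in~\cite{TBG}, from the inner product on the imaginary axis.

\section{Preliminaries and notation}\label{sec:prelim}

We write $\CC_+$ and $\CC_-$ for the open right and left half-planes, $\cL(U,Y)$ for the bounded operators from $U$ to $Y$, and $\cS^\dagger$ for the Hilbert adjoint of $\cS\in\cL(U,Y)$. Inner products are linear in the first argument. In~\cite{TBG}, left interpolation conditions are also written with the Banach adjoint, for which $\cS^*[q]$ is the functional $\langle\cS[\cdot],q\rangle_Y=\langle\cdot,\cS^\dagger[q]\rangle_U$. The two formulations are therefore equivalent.

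The Hilbert--Schmidt operators form a Hilbert space $\Nt=\Nt(U,Y)$ with inner product $\langle\cS_1,\cS_2\rangle_{\Nt}=\sum_k\langle\cS_1[e_k],\cS_2[e_k]\rangle_Y$, where $(e_k)$ is any orthonormal basis of $U$. Expanding $p\in U$ in this basis gives, for $q\in Y$,
\begin{equation}\label{eq:hs}
  \bigl\langle\cS,\langle\cdot,p\rangle_U\,q\bigr\rangle_{\Nt}
  =\sum_k\langle p,e_k\rangle_U\,\langle\cS[e_k],q\rangle_Y
  =\langle\cS[p],q\rangle_Y .
\end{equation}

The Hardy space $\Ht=\Ht(U,Y)$ consists of the holomorphic functions $\cF\colon\CC_+\to\Nt$ with
\begin{equation*}
  \|\cF\|_{\Ht}^2:=\sup_{\alpha>0}\frac1{2\pi}\int_{-\infty}^{\infty}\|\cF(\alpha+\ii\omega)\|_{\Nt}^2\,\dd\omega<\infty .
\end{equation*}
The \emph{Paley--Wiener theorem} \cite[Theorem~A.6.21]{CZ} states that the Laplace transform, which maps $f$ to the function $s\mapsto\int_0^\infty e^{-st}f(t)\,\dd t$, is an isometric isomorphism from $L_2(\R_+;\Nt)$ onto $\Ht$. In particular, $\Ht$ is a Hilbert space, and the inner product of two transfer functions equals that of their impulse responses.

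\section{Interpolation by Petrov--Galerkin projection on Banach spaces}\label{sec:pg}

Let $v_1,\dots,v_r$ lie in the domain of $\cA$ and let $w_1,\dots,w_r\in X^*$. Denote their spans by $V_r$ and $W_r$. Define $\cV_r\colon\CC^r\to X$ and $\cW_r\colon X\to\CC^r$ by $\cV_r\alpha=\sum_i\alpha_iv_i$ and $\cW_r[x]=(w_i(x))_{i=1}^r$. The projected model is \eqref{eq:red} with
\begin{equation}\label{eq:proj}
  \cE_r=\cW_r\cV_r,\qquad \cA_r=\cW_r\cA\cV_r,\qquad \cB_r=\cW_r\cB,\qquad \cC_r=\cC\cV_r .
\end{equation}
The next theorem is \cite[Theorem~2]{TBG}. The proof given here is the familiar rational Krylov computation for matrices, compare~\cite{Grimme,GVV}. Our only point is that it remains valid on a Banach space.

\begin{theorem}[Interpolatory projection]\label{thm:pg}
Let $\cG$ be given by \eqref{eq:tf} and let $\cG_r$ be the transfer function of the model \eqref{eq:proj}. Let $\varrho,\mu$ be points of the resolvent set of $\cA$ at which $s\cE_r-\cA_r$ is invertible. For $p\in U$ and $q\in Y$, put
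\begin{equation*}
  v=(\varrho-\cA)^{-1}\cB[p]\in X,\qquad w=\langle\cC(\mu-\cA)^{-1}[\cdot],q\rangle_Y\in X^* .
\end{equation*}
\begin{enumerate}
  \item If $v\in V_r$, then $\cG(\varrho)[p]=\cG_r(\varrho)[p]$.
  \item If $w\in W_r$, then $\cG(\mu)^\dagger[q]=\cG_r(\mu)^\dagger[q]$.
  \item If $v\in V_r$, $w\in W_r$ and $\varrho=\mu$, then $\langle\cG'(\varrho)[p],q\rangle_Y=\langle\cG_r'(\varrho)[p],q\rangle_Y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $v=\cV_r\alpha$. Applying $\cW_r$ to $(\varrho-\cA)v=\cB[p]$ gives $(\varrho\cE_r-\cA_r)\alpha=\cB_r[p]$. Hence $\cG_r(\varrho)[p]=\cC\cV_r\alpha=\cG(\varrho)[p]$.

Suppose $w=\beta^\top\cW_r$. Evaluating $w$ at $(\mu-\cA)\cV_r(\mu\cE_r-\cA_r)^{-1}\eta$ gives
\begin{equation}\label{eq:dual}
  \langle\cC_r(\mu\cE_r-\cA_r)^{-1}\eta,q\rangle_Y=\beta^\top\eta\qquad\text{for all }\eta\in\CC^r .
\end{equation}
For $\eta=\cB_r[u]$ this reads $\langle\cG_r(\mu)[u],q\rangle_Y=w(\cB[u])=\langle\cG(\mu)[u],q\rangle_Y$. As $u\in U$ is arbitrary, the second assertion follows.

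Finally, $\cG_r'(\varrho)[p]=-\cC_r(\varrho\cE_r-\cA_r)^{-1}\cE_r\alpha$. If $\varrho=\mu$, then \eqref{eq:dual} with $\eta=\cE_r\alpha$ yields
\begin{equation*}
  -\langle\cG_r'(\varrho)[p],q\rangle_Y=\beta^\top\cW_r\cV_r\alpha=w(v)
  =\langle\cC(\varrho-\cA)^{-2}\cB[p],q\rangle_Y=-\langle\cG'(\varrho)[p],q\rangle_Y .\qedhere
\end{equation*}
\end{proof}

\section{\texorpdfstring{$\Ht$}{H2} optimal reduced models}\label{sec:h2}

Theorem~\ref{thm:pg} enforces interpolation at given points and in given directions. We now determine the points and directions that optimality requires. In this section $\cG$ is any element of $\Ht(U,Y)$; it need not have a realization \eqref{eq:full}.

\subsection{Rank-one functions and the approximation problem}

For $\sigma\in\CC_+$, $p\in U$ and $q\in Y$, define
\begin{equation*}
  \cK_{\sigma,p,q}(s):=\frac{\langle\cdot,p\rangle_U}{s+\overline\sigma}\,q .
\end{equation*}
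Let $\cM_r$ be the set of sums of $r$ such functions, that is, the set of stable models of the form \eqref{eq:pr}. We call $\cG_r\in\cM_r$ \emph{locally optimal} for $\cG$ if $\|\cG-\cG_r\|_{\Ht}\le\|\cG-\cF\|_{\Ht}$ for all $\cF\in\cM_r$ in some $\Ht$ neighborhood of $\cG_r$. Every element of $\cM_r$ is the transfer function of a stable system \eqref{eq:red} with $\cE_r=I$ and $\cA_r$ diagonal. A model \eqref{eq:pr} that is globally or locally optimal among all stable systems with $r$ states is therefore locally optimal in this sense.

\begin{lemma}[Reproducing property]\label{lem:rep}
The function $\cK_{\sigma,p,q}$ belongs to $\Ht$, and for every $\cF\in\Ht$,
\begin{equation*}
  \langle\cF,\cK_{\sigma,p,q}\rangle_{\Ht}=\langle\cF(\sigma)[p],q\rangle_Y .
\end{equation*}
\end{lemma}

\begin{proof}
The function $\cK_{\sigma,p,q}$ is the Laplace transform of $t\mapsto e^{-\overline\sigma t}\langle\cdot,p\rangle_U\,q$, and $\cF$ is the Laplace transform of some $f\in L_2(\R_+;\Nt)$. By \eqref{eq:hs}, their inner product is
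$\int_0^\infty e^{-\sigma t}\langle f(t)[p],q\rangle_Y\,\dd t=\langle\cF(\sigma)[p],q\rangle_Y$.
\end{proof}

\subsection{The interpolatory optimality conditions}

\begin{theorem}[Optimality implies tangential Hermite interpolation]\label{thm:main}
Let $\cG\in\Ht(U,Y)$. Let $\cG_r$ have the form \eqref{eq:pr} with $\lambda_1,\dots,\lambda_r\in\CC_-$, not necessarily distinct, and be locally optimal for $\cG$. Put $\sigma_i=-\overline{\lambda_i}$. Then, for $i=1,\dots,r$,
\begin{equation}\label{eq:cond}
\begin{aligned}
  \cG(\sigma_i)[b_i]&=\cG_r(\sigma_i)[b_i],\\
  \cG(\sigma_i)^\dagger[c_i]&=\cG_r(\sigma_i)^\dagger[c_i],\\
  \langle\cG'(\sigma_i)[b_i],c_i\rangle_Y&=\langle\cG_r'(\sigma_i)[b_i],c_i\rangle_Y .
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
With $\Delta=\cG-\cG_r$, the errors in the three conditions are
\begin{equation*}
  q_i=\Delta(\sigma_i)[b_i],\qquad p_i=\Delta(\sigma_i)^\dagger[c_i],\qquad d_i=\langle\Delta'(\sigma_i)[b_i],c_i\rangle_Y .
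\end{equation*}
For real $\varepsilon$ near $0$, move the parameters of $\cG_r$ in the direction of these errors:
\begin{equation*}
  \cR_\varepsilon:=\sum_{i=1}^r\cK_{\sigma_i+\varepsilon\overline{d_i},\;b_i+\varepsilon p_i,\;c_i+\varepsilon q_i}\in\cM_r,\qquad \cR_0=\cG_r .
\end{equation*}
By Lemma~\ref{lem:rep}, every $\cF\in\Ht$ satisfies
\begin{equation}\label{eq:pair}
  \langle\cF,\cR_\varepsilon\rangle_{\Ht}
  =\sum_{i=1}^r\bigl\langle\cF(\sigma_i+\varepsilon\overline{d_i})[b_i+\varepsilon p_i],\,c_i+\varepsilon q_i\bigr\rangle_Y .
\end{equation}
For fixed $\cF$, this is differentiable in $\varepsilon$. For $\cF=\cR_\varepsilon$, it is a sum of rational functions of $\varepsilon$ whose denominators equal $\sigma_i+\overline{\sigma_j}\neq0$ at $\varepsilon=0$. Hence, for each fixed $\cF$, the real function
\begin{equation*}
  J_{\cF}(\varepsilon):=\|\cF-\cR_\varepsilon\|_{\Ht}^2
  =\|\cF\|_{\Ht}^2-2\re\langle\cF,\cR_\varepsilon\rangle_{\Ht}+\|\cR_\varepsilon\|_{\Ht}^2
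\end{equation*}
is differentiable at $0$.

The function $J_{\cG_r}$ is nonnegative and vanishes at $0$, so it has a minimum there. Its continuity at $0$ means that $\cR_\varepsilon\to\cG_r$ in $\Ht$, so by optimality $J_{\cG}$ also has a local minimum at $0$. The term $\|\cR_\varepsilon\|_{\Ht}^2$ cancels in $J_{\cG_r}-J_{\cG}$, and the product rule in \eqref{eq:pair} gives
\begin{align*}
  0=\tfrac12\bigl(J_{\cG_r}-J_{\cG}\bigr)'(0)
  &=\re\frac{\dd}{\dd\varepsilon}\langle\Delta,\cR_\varepsilon\rangle_{\Ht}\Big|_{\varepsilon=0}\\
  &=\re\sum_{i=1}^r\Bigl(\overline{d_i}\,d_i+\langle\Delta(\sigma_i)[p_i],c_i\rangle_Y+\langle\Delta(\sigma_i)[b_i],q_i\rangle_Y\Bigr)\\
  &=\sum_{i=1}^r\bigl(|d_i|^2+\|p_i\|_U^2+\|q_i\|_Y^2\bigr).
\end{align*}
Thus all the errors vanish.
\end{proof}

\begin{remark}[Comparison with the tangent space proof]
The shortest earlier argument known to us is the one by orthogonality, see \cite{HM,MBDG}. In the present setting it would need three steps beyond Lemma~\ref{lem:rep}. One differentiates $\sigma\mapsto\cK_{\sigma,p,q}$ in the norm of $\Ht$, derives a second reproducing formula for this derivative, and then runs through the real and imaginary variations of each of the three kinds of parameter. Above, the comparison of $J_{\cG}$ with $J_{\cG_r}$ removes the first two steps, and the sum of squares removes the third.
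\end{remark}

Optimality entered the proof only through the models $\cR_\varepsilon$ with $\varepsilon$ small. The following variants are therefore immediate.

\begin{remark}[Other meanings of local optimality and of order $r$]
It suffices that $\cG_r$ be a local minimizer with respect to the parameters $(\lambda_i,b_i,c_i)$. One may also require $\cG_r$ and its competitors to have distinct poles, nonzero residues, or degree exactly $r$, because each of these properties passes from $\cG_r$ to $\cR_\varepsilon$ for small $\varepsilon$. For the degree, recall that a realization with $\cE_r=I$ is minimal exactly when the matrices $\sum_{k=0}^{r-1}\cA_r^k\cB_r\cB_r^\dagger(\cA_r^\dagger)^k$ and $\sum_{k=0}^{r-1}(\cA_r^\dagger)^k\cC_r^\dagger\cC_r\cA_r^k$ are invertible, which is an open condition.
\end{remark}

\begin{remark}[Real systems]
Let $U$ and $Y$ be complexifications of real Hilbert spaces, and suppose that $\cG(\overline s)[\overline u]=\overline{\cG(s)[u]}$ for all $s$ and $u$. If the list of triples $(\lambda_i,b_i,c_i)$ is invariant under conjugation up to order, then $\Delta$ has the same symmetry as $\cG$. Conjugate triples then have conjugate errors $(d_i,p_i,q_i)$, so the list of triples of $\cR_\varepsilon$ is also invariant. Hence \eqref{eq:cond} holds even if $\cG_r$ is locally optimal only among such real models.
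\end{remark}

\begin{remark}[The assumption $\cG\in\Ht$]
This assumption is what makes the error finite, and it is implicit in \cite[Theorem~9]{TBG}. It does not follow from \eqref{eq:full}: the function $(s+1)^{-1}\mathrm{id}_U$ is not in $\Ht(U,U)$ if $\dim U=\infty$. However, the constant $\|\cG\|_{\Ht}^2$ plays no role in the proof. For any holomorphic $\cG\colon\CC_+\to\cL(U,Y)$, the same subtraction gives \eqref{eq:cond} at every local minimizer of
\begin{equation*}
  (\lambda_i,b_i,c_i)_{i=1}^r\;\longmapsto\;\|\cG_r\|_{\Ht}^2-2\re\sum_{i=1}^r\langle\cG(-\overline{\lambda_i})[b_i],c_i\rangle_Y
\end{equation*}
on $(\CC_-\times U\times Y)^r$.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have derived the interpolatory $\Ht$ optimality conditions of~\cite{TBG} from one reproducing formula and one derivative of a real function. The proof also explains why the conditions are interpolatory. The stationarity equations depend on the function being approximated only through its tangential Hermite data at the reflected poles, and they hold both when that function is $\cG$ and when it is $\cG_r$. The dimensions of $U$ and $Y$ never enter. As in~\cite{TBG}, the reduced poles were assumed to be semi-simple. Higher order poles are treated for finitely many inputs and outputs in~\cite{VGA2}, and we have not considered them here.

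\appendix
\section{Lemma~\ref{lem:rep} from the inner product on the imaginary axis}\label{app}

This appendix is not needed for the proofs above. Suppose that, as in~\cite{TBG}, one starts from the inner product $\frac1{2\pi}\int_\R\langle\cF_1(\ii\omega),\cF_2(\ii\omega)\rangle_{\Nt}\,\dd\omega$, where we understand boundary values as $L_2$ limits from the right. Put $h(s)=\langle\cF(s)[p],q\rangle_Y$ and, for $\alpha\ge0$ with $\alpha\neq\re\sigma$,
\begin{equation*}
  I(\alpha)=\frac1{2\pi}\int_{-\infty}^\infty\frac{h(\alpha+\ii\omega)}{\sigma-\alpha-\ii\omega}\,\dd\omega .
\end{equation*}
By \eqref{eq:hs}, Lemma~\ref{lem:rep} asserts that $I(0)=h(\sigma)$. Let $0<\alpha<\re\sigma<\beta$. Since $|h|^2$ is integrable over the strip $\alpha\le\re s\le\beta$, there are $T_n\to\infty$ with $\int_\alpha^\beta|h(x\pm\ii T_n)|^2\,\dd x\to0$. Cauchy's formula on the rectangles $[\alpha,\beta]\times[-T_n,T_n]$ then gives $h(\sigma)=I(\alpha)-I(\beta)$. By the Cauchy--Schwarz inequality, $I(\beta)=O(\beta^{-1/2})$ as $\beta\to\infty$. As $\alpha\downarrow0$, both factors of the integrand converge in $L_2$, so $I(\alpha)\to I(0)$. This proves the claim.

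\end{document}
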